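# ORDINAL OPTIMIZATION WITH UNTRUSTED GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the selection of the best of finitely many stochastic systems under a fixed sampling budget, when a generalized linear model is available but may be wrong. For any features and any static allocation, we construct an adaptive policy that is consistent for all output distributions with finite means. When the model is right, the policy multiplies the large deviations rate of the allocation by any prescribed factor below two, wherever that rate is at most $c\min\{\delta^2,1/d\}$. Here $\delta$ is the gap between the two best systems, $d$ is the number of features, and $c$ does not depend on $d$, the features, or the number of systems. The linear predictors must lie in a known compact interval; normal linear models need neither this restriction nor the term $1/d$. A cap of order $\delta^2$ is unavoidable, and the factor two cannot be increased. The factor can also be shared among models. Below the caps, one policy therefore keeps the full rate of a model-based allocation and nearly the full rate of a feature-free one. The main tool is a dimension-free packing bound in Euclidean space.

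## 1 INTRODUCTION

A decision maker has a fixed number of samples with which to find, among $k$ stochastic systems, the one with the highest mean. Suppose the means follow a generalized linear model (GLM) with $d$ known features. Then each sample is informative about many systems, and the probability of false selection can decay at a rate of order $1/d$ rather than $1/k$. Ahn and Shin (2020) analyze this rate for static allocations, approximate it by a Euclidean formula, and observe numerically that the resulting allocations tolerate some misspecification.

In applications such as compound screening, the features, the link function, and the output distribution may all be wrong. A policy that trusts the model may then never find the best system. The obvious protection is to divert samples to a search that ignores the model, but every diverted sample lowers the rate when the model is right. This paper asks whether that loss is necessary.

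We show that it is not, as long as the rate is a small fraction of the squared gap $\delta^2$ between the two best systems. Take $m$ candidate GLMs with bounded linear predictors, a static allocation for each with rate $\rho_l$, and positive weights with $\gamma_1+\cdots+\gamma_m<2$. Theorem 1 gives a single policy that is consistent even if all the models are wrong. Whenever model $l$ is right, its error exponent is at least
$$\gamma_l\min\{\rho_l,\ c\delta^2,\ c/d_l\}.$$
The constant $c$ does not depend on $k$, the dimensions $d_l$, the features, or the allocations. The last term is inactive for small gaps and absent for normal linear models. Simply splitting the budget would allow weights that sum to one, and Theorem 2 shows that a sum above two cannot be guaranteed. We also obtain two guarantees that hold at all gaps. For the unit-variance normal linear model, the exponent $\min\{\rho,\delta^2/624\}$ is compatible with model-free consistency. For logistic regression with bounded predictors, so is $\gamma\min\{\rho,c\delta^2\}$ for some $\gamma>1$.

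Our policy uses a model only to build a shortlist. A system is retained if, seen from its feature vector, all higher-ranked systems are distant and lie in a cone of half-angle slightly less than $\pi/4$. Excluding the best system by this rule requires almost twice the squared estimation error needed to misrank it. The shortlist can be arbitrarily long. However, we prove that its members spread out linearly in every dimension, so searching it costs only a bounded number of pairwise comparisons.

The large deviations analysis of static allocations goes back to Glynn and Juneja (2004). Degenne (2023) and Goldberger (2026) show that, in general, no policy matches at every configuration the static allocation tailored to that configuration. Our benchmark is instead an arbitrary allocation fixed in advance. The closest result for this benchmark is due to Imbens et al. (2025): with at least three independent normal systems of equal variance, batched elimination strictly dominates equal allocation. We treat arbitrary features and allocations, find the best universal factor below the cap, and add protection against misspecification.

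For correctly specified models, fixed-budget elimination policies are given by Azizi et al. (2022) and Yang and Tan (2022). Zhu et al. (2022) choose among linear models at a logarithmic loss and finish by comparing the candidates directly, a step that we also use. Ahn et al. (2025) modify sampling policies so that the effect of misspecified features vanishes in the limit. In the fixed-confidence setting, Réda et al. (2021) show that features cannot be exploited without knowledge of the size of the misspecification. Our policy needs no such knowledge. Screening followed by selection is a classical design; see Nelson et al. (2001).

Section 2 formulates the problem. Section 3 develops the screening rule and proves the main theorems. Section 4 treats normal and Bernoulli outputs, and Section 5 concludes.

## 2 PROBLEM FORMULATION

### 2.1 Model Preliminaries

A *configuration* $P=(P_1,\ldots,P_k)$, $k\ge2$, lists the output distributions of the systems, which have finite means $\mu_i$. All samples are independent. For each budget $T$, a policy $\pi$ takes at most $T$ samples in a non-anticipating way and selects a system $\hat b$. Let FS be the event $\{\mu_{\hat b}<\max_i\mu_i\}$, and define the exponent
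$$e_\pi(P)=\liminf_{T\to\infty}-\frac1T\log P(\mathrm{FS}).$$

A *model* consists of features $\mathbf x_1,\ldots,\mathbf x_k$ that span $\mathbb R^d$ and a nondegenerate exponential family
$$f(y;z)=h(y)\exp\{\eta(z)y-A(\eta(z))\},\qquad z\in I,$$
common to the systems. Here $I$ is an open interval, and $\eta\in\mathscr C^2$ has positive derivative and takes values in the interior of the natural parameter space. Let $g(z)$ and $\sigma^2(z)$ be the mean and variance, so that $\dot g=\sigma^2\dot\eta>0$, and put $\omega=\dot\eta\,\dot g$.

Under parameter $\theta$, system $i$ has density $f(\cdot;z_i)$ with predictor $z_i=\theta'\mathbf x_i$. We fix a compact interval $J\subset I$ and assume that $\Theta=\{\theta:z_i\in J\text{ for all }i\}$ is nonempty. We call $(h,\eta,A,J)$ the *type* of the model. We also allow one noncompact type, the *normal linear model*, in which outputs are $N(z_i,1)$ and $I=J=\mathbb R$.

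Exponents are evaluated at parameters with a unique best system $b$. We write $e_\pi(\theta)$ for the exponent and $\delta=\min_{j\ne b}(z_b-z_j)>0$ for the gap. The *saturated* model, whose features are the unit vectors of $\mathbb R^k$, imposes no relation among the systems.

### 2.2 Large Deviations Preliminaries

Let $D(\tilde z,z)$ denote the Kullback-Leibler divergence $D_{\rm KL}(f(\cdot;\tilde z)\|f(\cdot;z))$. A static allocation is a probability vector $\alpha$ that assigns $\alpha_iT$ samples to system $i$. Its rate is
$$\rho(\alpha;\theta)=\inf\Big\{\sum_i\alpha_iD(\lambda'\mathbf x_i,\theta'\mathbf x_i)\ :\ \lambda'\mathbf x_i\in I\text{ for all }i,\ \ \lambda'\mathbf x_b<\max_j\lambda'\mathbf x_j\Big\}.$$
By Lemma 1 of Ahn and Shin (2020), this is at least the rate of selection by maximum likelihood. For the normal linear model the two coincide, and
$$\rho(\alpha;\theta)=\min_{j\ne b}\frac{(z_b-z_j)^2}{2(\mathbf x_b-\mathbf x_j)'W_\alpha^{-1}(\mathbf x_b-\mathbf x_j)},\qquad W_\alpha=\sum_i\alpha_i\mathbf x_i\mathbf x_i'. \tag{1}$$
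If $I=\mathbb R$ and $W_\alpha$ is singular, then $\rho\equiv0$, since moving $\theta$ along a null vector changes the best system at no cost.

We use two standard inequalities. First, let $N_i$ count the samples from system $i$. For configurations $P,Q$ and any event $E$ determined by the run of a policy,
$$\sum_i\mathsf E_Q[N_i]\,D_{\rm KL}(Q_i\|P_i)\ge Q(E)\log\frac1{P(E)}-\log2; \tag{2}$$
see Lemma 1 of Kaufmann et al. (2016). Second, under a model, sample means of $n$ observations each satisfy
$$P(\bar Y_j\ge\bar Y_b)\le\exp\{-c_1n(z_b-z_j)^2\},\qquad c_1=\tfrac14\min_J\sigma^2\cdot\min_J\dot\eta^2. \tag{3}$$
This is Chernoff's bound with tilt $(\eta(z_b)-\eta(z_j))/2$.

### 2.3 Problem Formulation

Call a policy *robust* if $P(\mathrm{FS})\to0$ for every configuration, whether or not it belongs to any model. We ask how the exponent of a robust policy can compare with $\rho(\alpha;\theta)$. There are two immediate limits.

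**Proposition 1 (Limits of robust policies)** Let $\pi$ be robust, and let $\theta\in\Theta$ be a parameter of a model.

(a) We have $e_\pi(\theta)\le C\delta^2$, where $C$ depends only on the type. For the normal linear model, $C=1/8$.

(b) If $\pi$ uses a static allocation, then $e_\pi(\theta)\le\max_jD(z_b,z_j)/(k-1)$, whatever the features and the selection rule.

*Proof of Proposition 1.* For (a), let $j$ be a second-best system and $\bar z=(z_b+z_j)/2$. Define $Q$ by changing the predictors of $b$ and $j$ to $\bar z$ and $\bar z+s$, with $s>0$ small. Robustness gives $Q(\hat b\ne b)\to1$. Applying (2) and letting $s\downarrow0$ yields $e_\pi(\theta)\le\max\{D(\bar z,z_b),D(\bar z,z_j)\}$.

For (b), choose $j\ne b$ with $\alpha_j\le1/(k-1)$, change only its predictor to $z_b+s$, and argue in the same way. □

A robust policy must therefore be adaptive to escape the order $1/k$, and its guarantee must be capped at order $\delta^2$.

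**Notational convention.** Dots denote derivatives, primes denote transposes, and $\|\mathbf v\|_M^2=\mathbf v'M\mathbf v$. Each stage of a policy uses fresh samples, ties are broken by index, and sample sizes are rounded up. An excess of $o(T)$ samples is absorbed by running the policy with budget $T-o(T)$, which changes no exponent.

## 3 EUCLIDEAN SCREENING OF THE SYSTEMS

Fix $\varepsilon\in(0,1)$. A sequence $\mathbf p_1,\ldots,\mathbf p_N$ in Euclidean space is *$\varepsilon$-pointed* if, for each $i\ge2$, there is a unit vector $\mathbf v_i$ such that
$$\mathbf v_i'(\mathbf p_i-\mathbf p_j)\ge\sqrt{(1+\varepsilon)/2}\;\|\mathbf p_i-\mathbf p_j\|\qquad\text{for all }j<i. \tag{4}$$
The half-angle $\phi$ of this cone satisfies $\cos2\phi=\varepsilon$. Hence any two predecessors of a point subtend there an angle whose cosine is at least $\varepsilon$. The sequence is *$a$-separated* if all mutual distances are at least $a>0$. Both properties pass to subsequences.

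Related cone conditions appear in the study of self-contracted curves (Daniilidis et al. 2019), where length bounds typically depend on the dimension. We need a bound that does not. None exists at $\varepsilon=0$, since the vertices of any regular simplex then satisfy (4). The same simplex obstruction underlies the bound of Johnson (1962) in coding theory.

**Lemma 1 (Leaving the enclosing ball)** Let $\mathbf p_1,\ldots,\mathbf p_N$, $N\ge2$, be $\varepsilon$-pointed and $a$-separated. If the smallest ball containing $\mathbf p_1,\ldots,\mathbf p_{N-1}$ has center $\mathbf o$ and radius $R$, then $\|\mathbf p_N-\mathbf o\|\ge R+\varepsilon a/2$.

*Proof of Lemma 1.* The center is a convex combination $\mathbf o=\sum_j\beta_j\mathbf p_j$ of points on the boundary of the ball. Put $\mathbf v=\mathbf v_N$, $\mathbf w=\mathbf p_N-\mathbf o$, and $\tau=\|\mathbf w\|^2-R^2$. By (4), $\mathbf v'\mathbf w>0$, so $\mathbf w\ne0$.

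For a boundary point, write $\mathbf p_N-\mathbf p_j=\ell_j\mathbf u_j$ with $\|\mathbf u_j\|=1$ and $\ell_j\ge a$. Expanding $\|\mathbf w-\ell_j\mathbf u_j\|^2=R^2$ gives $\ell_j=2\mathbf u_j'\mathbf w-\tau/\ell_j$. Therefore
$$\mathbf p_j-\mathbf o=H_{\mathbf u_j}\mathbf w+\frac{\tau}{\ell_j}\mathbf u_j, \tag{5}$$
where $H_{\mathbf u}\mathbf w=\mathbf w-2(\mathbf u'\mathbf w)\mathbf u$ is a reflection.

The product $H_{\mathbf v}H_{\mathbf u_j}$ rotates the span of $\mathbf u_j$ and $\mathbf v$ through twice the angle between them, and it fixes the orthogonal complement. Hence $(H_{\mathbf v}\mathbf w)'(H_{\mathbf u_j}\mathbf w)\ge\varepsilon\|\mathbf w\|^2$. Take the inner product of (5) with $H_{\mathbf v}\mathbf w$ and average with the weights $\beta_j$. The left side vanishes, so $0\ge\varepsilon\|\mathbf w\|^2-|\tau|\,\|\mathbf w\|/a$. That is,
$$|\tau|\ge\varepsilon a\|\mathbf w\|>0 .$$

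To find the sign of $\tau$, replace $\mathbf p_N$ by $\mathbf p_N+s\mathbf v$ with $s\ge0$. Condition (4) and the bounds $\ell_j\ge a$ persist, so $\tau$ never vanishes along this path. It is continuous and tends to $+\infty$, so it is positive at $s=0$. Thus $\|\mathbf w\|-R=\tau/(\|\mathbf w\|+R)\ge\varepsilon a/2$. □

**Proposition 2 (Dimension-free linear packing)** An $\varepsilon$-pointed, $a$-separated sequence of $N$ points with diameter $\Delta$ satisfies
$$N-1\le K\Delta/a,\qquad K=1028\,\varepsilon^{-4}.$$

*Proof of Proposition 2. Step 1.* We first prove a quadratic bound by the radius-growth argument of Bădoiu and Clarkson (2003). Let $\mathbf o_i$ and $R_i$ be the center and radius of the smallest ball containing the first $i$ points, and let $s_i=\|\mathbf o_i-\mathbf o_{i-1}\|$.

Averaging $\|\mathbf p_j-\mathbf o_i\|^2$ with the weights that represent $\mathbf o_{i-1}$ gives $R_i^2\ge R_{i-1}^2+s_i^2$. Lemma 1 gives $R_i\ge R_{i-1}+\varepsilon a/2-s_i$. Using the first inequality if $s_i\ge\varepsilon a/4$ and the second otherwise, we get $R_i^2\ge R_{i-1}^2+(\varepsilon a/4)^2$. So a sequence contained in a ball of radius $R$ has
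$$N\le1+16R^2/(\varepsilon a)^2. \tag{6}$$

*Step 2.* Partition $\mathbf p_2,\ldots,\mathbf p_N$ into the shells $s<\|\mathbf p-\mathbf p_1\|\le2s$, for $s=\Delta/2,\Delta/4,\ldots$. A nonempty shell has $2s\ge a$. By (6), a maximal $(\varepsilon s/2)$-separated subset of a shell has at most $257\varepsilon^{-4}$ points. The shell thus splits into at most $257\varepsilon^{-4}$ clusters of diameter at most $\varepsilon s$.

*Step 3.* Let $j<i$ belong to one cluster. Put $\ell=\|\mathbf p_i-\mathbf p_j\|$ and $q=\|\mathbf p_i-\mathbf p_1\|$, so that $a\le\ell\le\varepsilon q$. The angle bound at $\mathbf p_i$ gives
$$\|\mathbf p_j-\mathbf p_1\|^2\le q^2+\ell^2-2\varepsilon q\ell\le q^2-\varepsilon q\ell\le(q-\varepsilon\ell/2)^2 .$$
Within a cluster, the distances to $\mathbf p_1$ therefore differ by at least $\varepsilon a/2$, and they lie in an interval of length $\varepsilon s$. So the cluster has at most $1+2s/a\le4s/a$ points. Summing over clusters and shells, with $\sum s=\Delta$, completes the proof. □

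We now define the *shortlist* $S$ associated with an estimate $\hat\theta$, a positive definite matrix $M$, and a number $L>0$. Put $\mathbf p_i=M^{-1/2}\mathbf x_i$, and rank the systems in decreasing order of $\hat\theta'\mathbf x_i$. System $i$ belongs to $S$ if some unit vector $\mathbf v$ satisfies
$$\mathbf v'(\mathbf p_i-\mathbf p_j)\ge\sqrt{(1+\varepsilon)/2}\;\|\mathbf p_i-\mathbf p_j\|\quad\text{and}\quad\|\mathbf p_i-\mathbf p_j\|\ge L$$
for every $j$ ranked above $i$. The top-ranked system always belongs to $S$. Listed by rank, the points of $S$ are $\varepsilon$-pointed and $L$-separated.

**Lemma 2 (Retaining the best system)** Suppose that $z_b-z_j\ge r\|\mathbf p_b-\mathbf p_j\|$ for all $j$, and that
$$\|\hat\theta-\theta\|_M\le\min\big\{r\sqrt{2/(1+\varepsilon)},\ \delta/L\big\}.$$
Then $b\in S$.

*Proof of Lemma 2.* Let $\mathbf w=M^{1/2}(\theta-\hat\theta)$. If $j$ is ranked above $b$, then
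$$\mathbf w'(\mathbf p_b-\mathbf p_j)\ge z_b-z_j\ge\max\{r\|\mathbf p_b-\mathbf p_j\|,\delta\}.$$
The first bound gives the cone condition with $\mathbf v=\mathbf w/\|\mathbf w\|$. The second gives $\|\mathbf p_b-\mathbf p_j\|\ge\delta/\|\mathbf w\|\ge L$. □

The shortlist is searched by a *knockout*, which is the successive rejects rule of Audibert et al. (2010) with a different schedule. Fix $1=t_1\le t_2\le\cdots$, a finite $H\ge1+\sum_st_s^{-2}$, and a budget $n$. For $s=|S|-1,\ldots,1$, bring each of the $s+1$ survivors up to $n/(Ht_s^2)$ samples and eliminate the one with the lowest sample mean. Apart from rounding, this takes at most $n$ samples.

**Lemma 3 (Knockout error)** Suppose that $b\in S$ and that, for every $s$, any $s$ other members of $S$ include a system $j$ with $z_b-z_j\ge t_s\Delta_0$, where $\Delta_0>0$. Then the knockout eliminates $b$ with probability at most $k^2\exp(-c_1\Delta_0^2n/H)$.

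*Proof of Lemma 3.* Draw all sample streams in advance. If $b$ is eliminated while $s$ rivals remain, then some $j$ with $z_b-z_j\ge t_s\Delta_0$ has a sample mean at least that of $b$ after $n/(Ht_s^2)$ samples. Apply (3) and sum over the pairs $(s,j)$. □

It remains to supply $\hat\theta$ and $M$. We use the Euclidean approximation of Ahn and Shin (2020), made uniform in the features by adding a small amount of a G-optimal design.

**Proposition 3 (Screening at almost twice the rate)** There is $c_2>0$, depending only on $\varepsilon$ and the type, with the following property. For every allocation $\alpha$, one can construct $\hat\theta$ and $M$ from $n$ samples such that, for every $L>0$, $\theta\in\Theta$, and
$$0<u\le\min\{\rho(\alpha;\theta),\ \delta^2/(4L^2),\ c_2/d\},$$
the event
$$b\in S\quad\text{and}\quad z_b-z_j\ge\sqrt u\,\|\mathbf p_b-\mathbf p_j\|\ \text{ for all }j \tag{7}$$
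fails with probability $O(e^{-2(1-\varepsilon)un})$ as $n\to\infty$. For the normal linear model, the term $c_2/d$ can be omitted.

*Proof of Proposition 3.* We choose $\zeta\in(0,1/6]$ small in terms of $\varepsilon$, and then $c_2$ small in terms of $\zeta$ and the type. Constants $C$ depend only on the type.

By Kiefer and Wolfowitz (1960), some allocation $\alpha^G$ satisfies $\mathbf x_i'W_{\alpha^G}^{-1}\mathbf x_i\le d$ for all $i$. Put $\bar\alpha=(1-\zeta)\alpha+\zeta\alpha^G$ and $W=W_{\bar\alpha}$. Then $(\mathbf h'\mathbf x_i)^2\le(d/\zeta)\|\mathbf h\|_W^2$ for every $\mathbf h$ and $i$. Since $u\le c_2/d$,
$$\|\mathbf h\|_W^2\le Cu/\zeta\quad\Longrightarrow\quad\max_i|\mathbf h'\mathbf x_i|\le C\sqrt{c_2}/\zeta, \tag{8}$$
and the last quantity is as small as we wish. For $\lambda\in\Theta$, define $M(\lambda)=\sum_i\bar\alpha_i\omega(\lambda'\mathbf x_i)\mathbf x_i\mathbf x_i'$. This matrix lies between $W/C$ and $CW$.

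*Step 1.* We claim that
$$(z_b-z_j)^2\ge2(1-\zeta)^2u\,\|\mathbf x_b-\mathbf x_j\|^2_{M(\theta)^{-1}}\quad\text{for all }j. \tag{9}$$
Otherwise, some $\lambda$ with $\lambda'\mathbf x_b<\lambda'\mathbf x_j$ satisfies $\|\lambda-\theta\|_{M(\theta)}^2<2(1-\zeta)^2u$. By (8), its predictors lie in $I$ and obey $D(\lambda'\mathbf x_i,z_i)\le(1+\zeta)\omega(z_i)(\lambda'\mathbf x_i-z_i)^2/2$. Hence $(1-\zeta)\rho(\alpha;\theta)<(1+\zeta)(1-\zeta)^2u$, which contradicts $u\le\rho(\alpha;\theta)$.

*Step 2.* We prove a concentration bound. Take $n_0\bar\alpha_i$ samples from each system $i$. Given fixed weights $q_i\in\{1\}\cup\dot\eta(J)$, put
$$\mathbf Z=\sum_i\bar\alpha_iq_i\mathbf x_i(\bar Y_i-\mu_i),\qquad V=\sum_i\bar\alpha_iq_i^2\sigma^2(z_i)\mathbf x_i\mathbf x_i' .$$
The matrix $V$ also lies between $W/C$ and $CW$. Uniformly over $J$, the centered cumulant generating function of an output is at most $(1+\zeta)\sigma^2s^2/2$ for small $|s|$. So (8) gives
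$$\log\mathsf Ee^{n_0\mathbf h'\mathbf Z}\le(1+\zeta)n_0\|\mathbf h\|_V^2/2\qquad\text{whenever }\|\mathbf h\|_V^2\le8u/\zeta.$$
A $\zeta$-net of the unit sphere of $\|\cdot\|_V$ can be chosen with at most $(3/\zeta)^d$ points, and one of its points satisfies $\mathbf h'\mathbf Z\ge(1-\zeta)\|\mathbf Z\|_{V^{-1}}$. Chernoff's bound with tilt $t\mathbf h$ yields
$$P(\|\mathbf Z\|_{V^{-1}}\ge t)\le(3/\zeta)^de^{-(1-3\zeta)n_0t^2/2},\qquad 0<t\le\sqrt{8u/\zeta}. \tag{10}$$

*Step 3.* Use $n_0=\zeta n$ samples as a pilot. Let $G$ be a primitive of $g$, and let $\tilde\theta$ minimize the convex function
$$\sum_i\bar\alpha_i\{G(\lambda'\mathbf x_i)-\bar Y_i\lambda'\mathbf x_i\} \tag{11}$$
over $\lambda\in\Theta$. Put $\tilde z_i=\tilde\theta'\mathbf x_i$. With $q_i=1$, first-order optimality gives $(\min_J\dot g)\|\tilde\theta-\theta\|_W^2\le\mathbf Z'(\tilde\theta-\theta)$. By (10) with $t^2=8u/\zeta$, we have
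$$\|\tilde\theta-\theta\|_W^2\le Cu/\zeta \tag{12}$$
except with probability $O(e^{-2un})$.

*Step 4.* Use the remaining $n_0=(1-\zeta)n$ samples. Set $q_i=\dot\eta(\tilde z_i)$, $M=M(\tilde\theta)$, and
$$\hat\theta=\tilde\theta+M^{-1}\sum_i\bar\alpha_iq_i\mathbf x_i(\bar Y_i-g(\tilde z_i)).$$
Then $M(\hat\theta-\theta)=\mathbf Z+\sum_i\bar\alpha_iq_i\mathbf x_iE_i$, where
$$E_i=g(z_i)-g(\tilde z_i)-\dot g(\tilde z_i)(z_i-\tilde z_i),\qquad |E_i|\le C(z_i-\tilde z_i)^2.$$
Condition on a pilot that satisfies (12). By (8), we have $V\preceq(1+\zeta)M$ and $M\succeq(1-\zeta)M(\theta)$. By the Cauchy-Schwarz inequality, the remainder has $M^{-1}$-norm at most $C(\sqrt{c_2}/\zeta)\sqrt{u/\zeta}\le\zeta\sqrt u$. Hence
$$\|\hat\theta-\theta\|_M\le\sqrt{1+\zeta}\,\|\mathbf Z\|_{V^{-1}}+\zeta\sqrt u .$$
Also, (9) gives $z_b-z_j\ge r\|\mathbf p_b-\mathbf p_j\|$ with $r^2=2(1-\zeta)^3u\in[u,2u]$.

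Define $t$ by $\sqrt{1+\zeta}\,t+\zeta\sqrt u=r\sqrt{2/(1+\varepsilon)}$. The right side is at most $2\sqrt u\le\delta/L$. By Lemma 2, (7) holds whenever $\|\mathbf Z\|_{V^{-1}}\le t$. By (10), the complementary event has exponent at least $(1-\zeta)(1-3\zeta)t^2/2$ in $n$. The ratio of this exponent to $u$ depends only on $\zeta$ and $\varepsilon$, and it tends to $2/(1+\varepsilon)>2(1-\varepsilon)$ as $\zeta\to0$. This fixes $\zeta$.

For the normal linear model, the divergence and the cumulant generating function are exactly quadratic, $E_i=0$, and $V=M=W$. So (8) is never needed. □

**Algorithm 1** Robust policy for models $l=1,\ldots,m$, allocations $\alpha^l$, and weights $\gamma_l>0$ with $\Gamma=\sum_l\gamma_l<2$

Set $\varepsilon=(2-\Gamma)/8$, $K=1028\varepsilon^{-4}$, $t_s=\max\{1,s/(2K)\}$, and $H=5K$.

1. For each model $l$, compute $\hat\theta$ and $M$ as in Proposition 3, using $\alpha^l$ and $n=\gamma_lT/(2(1-\varepsilon))$.
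2. For each model, form its shortlist with $L^2=2mH/(c_1\varepsilon)$, where $c_1$ is the constant in (3) for that model. Run the knockout with budget $\varepsilon T/m$, and make the survivor a finalist.
3. Sample every system $\varepsilon T/k$ times, and make the one with the largest sample mean a finalist.
4. Sample every finalist $\varepsilon T/(m+1)$ times, and select the one with the largest sample mean.

**Theorem 1 (Robustness with a total factor of two)** Let $\pi$ be Algorithm 1, applied to any $m$ models as in Section 2.1, any allocations, and any positive weights with $\Gamma<2$. Then $\pi$ is robust, and $e_\pi(P)>0$ whenever the outputs have finite moment generating functions near zero. If model $l$, of dimension $d_l$, is correct with parameter $\theta\in\Theta_l$, then
$$e_\pi(\theta)\ge\gamma_l\min\{\rho_l(\alpha^l;\theta),\ c\delta^2,\ c/d_l\}. \tag{13}$$
The constant $c>0$ depends only on $\Gamma$, $m$, and the type of model $l$. For a normal linear model, the term $c/d_l$ can be omitted.

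*Proof of Theorem 1.* The first stage uses a fraction $(1-4\varepsilon)/(1-\varepsilon)\le1-3\varepsilon$ of the budget. Each later stage uses at most a fraction $\varepsilon$. The choice $H=5K$ is admissible because $\sum_st_s^{-2}\le\int_0^\infty\min\{1,2K/x\}^2dx=4K$.

Under any configuration, a false selection requires that, in the third or fourth stage, a suboptimal system have a sample mean at least that of an optimal one. The law of large numbers gives robustness, and Chernoff's bound gives the positive exponent.

Now suppose that model $l$ is correct, and put $u=\min\{\rho_l(\alpha^l;\theta),\delta^2/(4L^2),c_2/d_l\}$. There are three ways to fail.

First, (7) may fail for this model. By Proposition 3, this has exponent at least $\gamma_lu$.

Second, (7) may hold while the knockout eliminates $b$. By Proposition 2, the points of $b$ and any $s$ rivals in $S$ have diameter at least $sL/K$. Together with $L$-separation, this shows that one of these rivals is at distance at least $Lt_s$ from $\mathbf p_b$. Lemma 3 thus applies with $\Delta_0=L\sqrt u$, and the exponent is at least $c_1L^2u\varepsilon/(mH)=2u$.

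Third, $b$ may lose the last stage. By (3), the exponent is at least $c_1\varepsilon\delta^2/(m+1)\ge8mHu/(m+1)\ge2u$, whoever the other finalists are.

This proves (13) with $c=\min\{c_2,1/(4L^2)\}$. □

**Theorem 2 (The factor two is sharp)** For any positive weights with $\Gamma>2$ and any $c>0$, there are $m$ normal linear models and allocations for which no policy, robust or not, satisfies (13) for all $l$ and $\theta$. The last model can be taken to be saturated, with equal allocation.

*Proof of Theorem 2.* Choose an integer $q\ge1/(4c)$ with $\Gamma(1-2/q)>2$, and let $k=q^m$. In model $l$, the first $q^l$ systems have the unit vectors of $\mathbb R^{q^l}$ as features, and the others have feature zero. Let $\alpha^l$ be uniform on the first $q^l$ systems.

Let $P^i$ give mean $\delta=k^{-1/2}$ to system $i$ and mean zero to the rest. For $q^{l-1}<i\le q^l$, this configuration belongs to model $l$. By (1), the right side of (13) equals $\gamma_l\delta^2/(4q^l)$.

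Let $Q$ have all means zero. Apply (2) to $Q$, $P^i$, and $E=\{\hat b\ne i\}$, and sum over $i$:
$$\frac{\delta^2T}2\ge\sum_iQ(\hat b\ne i)\log\frac1{P^i(\mathrm{FS})}-k\log2 .$$
Over the block $q^{l-1}<i\le q^l$, the numbers $Q(\hat b\ne i)$ sum to at least $q^l-q^{l-1}-1\ge q^l(1-2/q)$. If (13) held, dividing by $T$ and letting $T\to\infty$ would give $\Gamma(1-2/q)\le2$, a contradiction. □

We make three remarks. First, the term $c/d_l$ is inactive when $\delta^2\le1/d_l$, which covers the small-gap regime of Ahn and Shin (2020). The allocation may be the rate-optimal one for any guessed parameter, and the guarantee then holds at that parameter and all others at once.

Second, keeping a fixed number of top-ranked systems would not work. With distinct scalar features, an estimate of the wrong sign ranks the best system last, so keeping $k-1$ systems gives the same exponent as keeping one. Our shortlist may keep all these systems, and their growing gaps make them cheap to eliminate.

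Third, membership in a shortlist is decided by a distance check and one convex quadratic program. The constant delivered by the proof is very small, of order $(2-\Gamma)^5/m$ for normal linear models. A moderate constant is available if the aim is only to lose nothing, as we show next.

## 4 GUARANTEES AT ALL GAPS

### 4.1 Normal Distribution

For a normal linear model with $W_\alpha$ invertible, let $\nu(\alpha)=\min_{i\ne j}\|\mathbf x_i-\mathbf x_j\|^2_{W_\alpha^{-1}}$. By (1), $\rho(\alpha;\theta)\le\delta^2/(2\nu(\alpha))$, so the cap is inactive at every $\theta$ once $\nu(\alpha)$ is large.

For example, suppose the features are unit vectors at mutual distances of at least one, and $W_\alpha$ is $1/d$ times the identity. Then $\nu(\alpha)\ge d$ and $\rho(\alpha;\theta)\ge\delta^2/(8d)$, however large $k$ is. Equal allocation without features has rate $\delta^2/(4k)$.

**Corollary 1 (Both rates from one budget)** For each $\xi\in(0,1)$ there is $\nu_0$ such that the following hold for every normal linear model and allocation with $\min\{k,\nu(\alpha)\}\ge\nu_0$.

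(a) Some robust policy has exponent at least $(2-\xi)\rho(\alpha;\theta)$ at every $\theta$.

(b) Some robust policy has exponent at least $\rho(\alpha;\theta)$ at every $\theta$, and at least $(1-\xi)\delta^2/(4k)$ at every unit-variance normal configuration with gap $\delta>0$, inside or outside the model.

*Proof of Corollary 1.* For (a), apply Theorem 1 with $\gamma_1=2-\xi$. For (b), take $\gamma_1=1$ and add the saturated model with equal allocation and $\gamma_2=1-\xi$. With $c$ the smaller of the two constants, $\nu_0=1/c$ makes all caps inactive. □

**Theorem 3 (No loss below an explicit cap)** For every normal linear model and allocation $\alpha$, some robust policy satisfies
$$e_\pi(\theta)\ge\min\{\rho(\alpha;\theta),\ \delta^2/624\}\qquad\text{for all }\theta .$$

*Proof of Theorem 3.* We may assume that $W_\alpha$ is invertible. Let $u$ denote the right side, and take $\varepsilon=2/3$, $L^2=260$, and $M=W_\alpha$.

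Spend $5T/6$ samples according to $\alpha$, and put $\hat\theta=M^{-1}\sum_i\alpha_i\mathbf x_i\bar Y_i$. By (1) and Lemma 2 with $r^2=2u$, we have $b\in S$ unless $\|\hat\theta-\theta\|_M^2>12u/5$. This chi-square tail has exponent at least $(5/6)(6u/5)=u$.

For this narrower cone, Proposition 2 can be improved. Add the points of any subset of $S$ in rank order. From the third point on, let $q\ge\ell\ge L$ be the distances from the new point to the two ends of a diameter of its predecessors. The square of that diameter is at most
$$q^2+\ell^2-\tfrac43q\ell\le q^2-\tfrac13q\ell\le(q-\ell/6)^2.$$
Each such point thus increases the diameter by at least $L/6$, and $s+1$ points have diameter at least $L(s+5)/6$.

Consequently, when $b\in S$, Lemma 3 applies with $t_s=\max\{1,(s+5)/12\}$, $H=20$, and $\Delta_0^2=2uL^2=520u$. Since $c_1=1/4$, a knockout with budget $2T/13$ has exponent at least $u$.

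Finally, sample every system $\sqrt T$ times and let the one with the largest sample mean challenge the survivor. Give each of the two $T/156$ fresh samples and select the larger sample mean. This makes the policy robust, and by (3) the comparison has exponent at least $\delta^2/624$. The budget fractions satisfy $5/6+2/13+1/78=1$. □

### 4.2 Bernoulli Distribution

At large gaps, the Euclidean approximation is inaccurate for logistic regression. However, a level set of the divergence still contains a Euclidean ball near the estimate, and this suffices for a strict gain.

**Theorem 4 (Logistic regression)** Consider Bernoulli outputs with $g(z)=e^z/(1+e^z)$, $I=\mathbb R$, and $J$ compact. There are $\gamma>1$ and $c>0$, depending only on $J$, such that for all features and allocations some robust policy satisfies
$$e_\pi(\theta)\ge\gamma\min\{\rho(\alpha;\theta),\ c\delta^2\}\qquad\text{for all }\theta\in\Theta .$$

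*Proof of Theorem 4.* We may assume that $M=W_\alpha$ is invertible. Let $\omega_0=\min_J\dot g\le1/4$. The first derivative of $D(\tilde z,z)$ in $\tilde z$ is $(\tilde z-z)\dot g(\tilde z)$. The second is at most some finite $B\ge\omega_0$ on $\mathbb R\times J$. Put $a=\omega_0/(30B)$ and $\xi=a\omega_0/20$, and choose $\varepsilon\in(0,1/3)$ such that $\gamma=(1-3\varepsilon)(1+\xi)>1$.

Run Algorithm 1 with $m=1$ and this $\varepsilon$, but change the first stage. Spend $n=(1-3\varepsilon)T$ samples according to $\alpha$, and let $\hat\theta$ minimize (11) over $\Theta$ with $\alpha$ in place of $\bar\alpha$. Robustness is unaffected. Set $c=\omega_0/(4L^2)$ and $u=\min\{\rho(\alpha;\theta),c\delta^2\}$, which we may assume is positive. By the proof of Theorem 1, it suffices to show that (7) fails with exponent at least $\gamma u$.

*Step 1.* Define $F(\lambda)=\sum_i\alpha_iD(\lambda'\mathbf x_i,z_i)$. If $F(\lambda)<u$, then $\lambda'(\mathbf x_b-\mathbf x_j)\ge0$ for all $j$. Since $F(\lambda)\le\|\lambda-\theta\|_M^2/8$, this holds on the $M$-ball of radius $\sqrt u$ about $\theta$. The second part of (7) follows.

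*Step 2.* Let $\ell(\lambda)=\sum_i\alpha_i\,\mathrm{kl}(\bar Y_i,g(\lambda'\mathbf x_i))$, where kl is the Bernoulli divergence. Then $\hat\theta$ minimizes $\ell$ over the convex set $\Theta$, so
$$\ell(\theta)=\ell(\hat\theta)+\nabla\ell(\hat\theta)'(\theta-\hat\theta)+F(\hat\theta)\ge F(\hat\theta).$$
There are at most $(n+2)^k$ vectors of sample means, and each has probability at most $e^{-n\ell(\theta)}$. Hence $F(\hat\theta)\le(1+\xi)u$ outside an event of exponent at least $\gamma u$. We show that this inequality implies $b\in S$.

*Step 3.* Put $r=a\sqrt u$ and $s=\|\nabla F(\hat\theta)\|_{M^{-1}}$. Obtain $\theta^\circ$ by moving a distance $1.1r$ from $\hat\theta$ in the direction of steepest descent of $F$ in the $M$-norm, or in any direction if $s=0$. If $\|\lambda-\theta^\circ\|_M\le r$, then
$$F(\lambda)\le F(\hat\theta)-0.1rs+3Br^2=F(\hat\theta)-0.1rs+2\xi u .$$
If $F(\hat\theta)\le u/2$, the right side is less than $u$. Otherwise $\|\hat\theta-\theta\|_M\ge2\sqrt u$. Since $\nabla F(\hat\theta)'(\hat\theta-\theta)\ge\omega_0\|\hat\theta-\theta\|_M^2$, we then have $0.1rs\ge4\xi u$, and the right side is again less than $u$. By Step 1,
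$$(\theta^\circ)'(\mathbf x_b-\mathbf x_j)\ge r\|\mathbf p_b-\mathbf p_j\|\quad\text{for all }j.$$

*Step 4.* Let $j$ be ranked above $b$. The unit vector $\mathbf v=M^{1/2}(\theta^\circ-\hat\theta)/(1.1r)$ satisfies $\mathbf v'(\mathbf p_b-\mathbf p_j)\ge\|\mathbf p_b-\mathbf p_j\|/1.1$. This gives the cone condition because $\varepsilon<1/3$. Also, $\omega_0\|\hat\theta-\theta\|_M^2/2\le F(\hat\theta)\le2u$, so $\|\mathbf p_b-\mathbf p_j\|\ge\delta/\|\hat\theta-\theta\|_M\ge L$. Hence $b\in S$. □

## 5 CONCLUDING REMARKS

Below the caps in Theorem 1, trusting a GLM and following a static allocation is dominated by a policy that remains consistent when the model is wrong. Adaptive screening is worth a universal factor of two, which can be spent on a higher rate or on a second model. What a robust policy must give up is the use of features to separate the top two systems faster than direct sampling would.

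Several questions remain open. We have not settled the boundary case $\Gamma=2$ or the best constant in the cap; for Theorem 3 it lies between $1/624$ and $1/8$. We remove the term $c/d$ only for the normal linear and logistic models, in the latter case with a smaller factor. Finally, our benchmarks are static allocations, and we do not characterize all exponents that robust policies can attain.
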